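# Gaussian domination of partition statistics for circular and linear data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A partition statistic is the supremum, over all partitions of the circle into arcs, of a nonnegative lower semicontinuous function of the normalised cell discrepancies. Examples are Kuiper's statistic, the discrepancy over unions of $k$ arcs and the $p$-variation of the empirical process. For independent and identically distributed data, we prove that the tail of every such statistic is at most 4 times its Brownian bridge counterpart, whatever the distribution, sample size and threshold. We identify the best factor for each sample size and show that it tends to 2. On the line the inequality holds with factor 8. For non-atomic distributions, we also obtain the Berry–Esseen rate $n^{-1/2}$ for suprema over homeomorphism-invariant classes of right-continuous circular functions with uniformly bounded variation. As an application, the stochastic error of the Parzen–Rosenblatt type estimator is bounded simultaneously over all bandwidths and all kernels of bounded variation.

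KEYWORDS: circular data; Dvoretzky–Kiefer–Wolfowitz inequality; Brownian embedding; density estimation.

AMS 2020 SUBJECT CLASSIFICATIONS: 60E15, 62G30, 62H11, 62G07

## 1 Introduction

Let $X_1,\dots,X_n\in[0,2\pi[$ be independent angles with common law $\mu$ and distribution function $F$. Write $\mu_n$ and $F_n$ for the empirical versions, and put $\alpha_n=\sqrt n(\mu_n-\mu)$. When $\mu$ has a density, the Parzen–Rosenblatt (PR) type estimator of that density is

$$\hat f_n(\theta;K,h)=d_h(K)\int K_h(\theta-y)\,\mu_n(dy).\tag{1}$$

Here $K$ is bounded and integrable on $\mathbb R$, $K_h$ is the $2\pi$-periodic function equal to $K(\cdot/h)/h$ on $[-\pi,\pi[$, and $d_h(K)^{-1}=\int_{-\pi/h}^{\pi/h}K$. Tenreiro (2024) proves the strong uniform consistency of (1) in two steps, following Nadaraya (1965). First the stochastic error is bounded by a distribution-free statistic. Then that statistic is controlled by the inequality

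$$P\big(\sqrt n\,\|F_n-F\|_\infty>\lambda\big)\le 2e^{-2\lambda^2}\tag{2}$$

of Dvoretzky, Kiefer, and Wolfowitz (1956) and Massart (1990); see also Reeve (2024).

Inequality (2) says that the tail of the limit law is valid, up to a constant factor, at every sample size. But it concerns a single statistic, and one that requires cutting the circle. The statistic that the first step calls for is that of Kuiper (1960), the supremum of $|\alpha_n(A)|$ over arcs $A$. For it (2) gives only $2e^{-\lambda^2/2}$, whereas the limiting tail is

$$Q(\lambda)=2\sum_{j\ge1}(4j^2\lambda^2-1)e^{-2j^2\lambda^2}.$$

Other error criteria lead to other statistics. We show that the phenomenon behind (2) is common to a large family of them.

By a *partition* we mean a list of arcs $A_j=[\theta_{j-1},\theta_j[$, taken modulo $2\pi$, with $\theta_0\le\dots\le\theta_k=\theta_0+2\pi$. Given lower semicontinuous functions $\varphi_k:\mathbb R^k\to[0,\infty]$, $k\ge1$, the associated *partition statistic* is

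$$T(\alpha)=\sup\varphi_k\big(\alpha(A_1),\dots,\alpha(A_k)\big),\tag{3}$$

the supremum being over all $k$ and all partitions. No convexity, symmetry or Lipschitz condition is imposed. The family contains:

- Kuiper's statistic $v_\infty(\alpha)=\sup_A|\alpha(A)|$;
- the discrepancy over unions of $k$ arcs, closely related to the generalised Kuiper metrics of Davies and Kovac (2004);
- the $p$-variation $v_p(\alpha)=\sup(\sum_j|\alpha(A_j)|^p)^{1/p}$;
- the supremum over any homeomorphism-invariant class of right-continuous functions of bounded variation (see Section 5).

Restricting (3) to $\theta_0=0$ gives a statistic $T^0$ for linear data, such as that of Kolmogorov and Smirnov.

Let $B$ be a standard Brownian bridge, extended with period 1, and set $B([a,b[)=B(b/2\pi)-B(a/2\pi)$. Our main result is that

$$P\big(T(\alpha_n)>\lambda\big)\le 4\,P\big(T(B)>\lambda\big)\qquad\text{for all }T,\ \mu,\ n,\ \lambda.\tag{4}$$

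Gaussian tail comparisons with a constant factor are known for Rademacher sums (Pinelis, 1994). For empirical processes, the closest results known to us are of a different nature. Talagrand (1994) gives bounds of the form $C\lambda^ae^{-2\lambda^2}$ for Vapnik–Chervonenkis classes, with unspecified constants and a power determined by entropy. The approximation of Komlós, Major, and Tusnády (1975) applies to statistics that are Lipschitz for the supremum norm, and it shifts the threshold. Dudley (1992) and Huang and Dudley (2001) treat the $p$-variation, and Stephens (1965) gives finite-sample formulas for Kuiper's statistic. To our knowledge, (4) is new.

The proof rests on two facts. A Brownian excursion of fixed duration contains, after a change of time, an exact empirical process of random size. Moreover, an unnormalised empirical process contains in the same way those of all smaller sizes. For the first fact we use the stopping times of Taylor (1975) and Azéma and Yor (1979). Skorokhod embeddings were applied to empirical and Poisson processes by Brillinger (1969) and Khoshnevisan (1993). What makes our embedding exact is that the Brownian time consumed by a closed path does not depend on its shape. The second fact is derived from a theorem of Luczak and Winkler (2004) on random trees.

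Section 2 compares different sample sizes and Section 3 constructs the embedding. In Section 4 we prove (4), determine its best constant and treat linear data. Section 5 removes the logarithm from the Komlós–Major–Tusnády rate for the laws of invariant suprema. Section 6 returns to estimator (1), and Section 7 concludes.

## 2 Patterns and sample size

A *path* is a right-continuous real function with left limits on a compact interval. A *pattern* of a path $x$ is a limit of vectors $(x(t_1),\dots,x(t_k))$ with $t_1\le\dots\le t_k$. We write $x\preceq y$ if every pattern of $x$ is a pattern of $y$.

Define $T(x)$ as the supremum of $\varphi_k(z_2-z_1,\dots,z_k-z_{k-1},z_1-z_k)$ over all cyclic permutations $z$ of patterns of $x$. Define $T^0(x)$ as the supremum of $\varphi_k(z_1,z_2-z_1,\dots,-z_{k-1})$ over all patterns $(z_1,\dots,z_{k-1})$. For $x=B$ these agree with the previous definitions. By lower semicontinuity it suffices to use countably many times, so both functionals are measurable. Both are nondecreasing for $\preceq$. Furthermore, $T$ is unchanged if a constant is added to the path, or if a closed path is read cyclically from another starting point.

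For independent uniform variables $U_i$ on $[0,1]$, put

$$\beta_m(u)=\#\{i\le m:mU_i\le u\}-u,\qquad 0\le u\le m.$$

Taking $X_i=F^{-1}(U_i)$ gives $n(F_n-F)=\beta_n(nF)$. Hence, for $c>0$,

$$T(c\alpha_n)\le T(c\beta_n/\sqrt n),\qquad T^0(c\alpha_n)\le T^0(c\beta_n/\sqrt n),\tag{5}$$

with equality when $\mu$ is non-atomic.

Let $\Pi$ be a unit Poisson process and $Z(u)=\Pi(u)-u$. The event $Z(m)=0$ has probability

$$b_m=e^{-m}m^m/m!\qquad(b_0=1),$$

and, given this event, $Z$ on $[0,m]$ is distributed as $\beta_m$. The time $N=\inf\{u:Z(u)=-1\}$ is a positive integer. We denote by $\varepsilon_m$ the path $1+Z$ on $[0,m]$ conditioned on $N=m$, and we put $\varepsilon_0=\beta_0=0$.

**Lemma 1.** *a) For $m\ge1$ we have $P(N=m)=b_m/m$. For $c>0$, the variables $T(c\beta_m)$ and $T(c\varepsilon_m)$ have the same law.*

*b) For $m\ge0$ there is a coupling with $\varepsilon_m\preceq\varepsilon_{m+1}$.*

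*c) The first return time of $Z$ to 0 has the law of $N$. For $m\ge0$ there is a coupling with $\beta_m\preceq\beta_{m+1}$.*

**Proof:** a) This is the classical cyclic argument. The cyclic spacings $E_1,\dots,E_m$ between the jumps of $\beta_m$, listed from $mU_1$, are uniform on the simplex with sum $m$. Almost surely exactly one of their $m$ rotations satisfies $E_1+\dots+E_j<j$ for all $j<m$, namely the one that starts at the infimum of $\beta_m$. The partial sums of that rotation are uniform on a polytope of volume $m^{m-1}/m!$. On $\{N=m\}$, the jump times of $Z$ before $N$ have constant density $e^{-m}$ on the same polytope. Both assertions follow.

b) The case $m=0$ is trivial. Take a Galton–Watson tree with Poisson(1) offspring, and give its non-root vertices independent uniform marks in $[0,1]$. Define its path recursively. The path descends at unit speed from 1 to 0. Whenever this descent reaches the mark of a child of the root, the path of that child's subtree is inserted, raised by the mark. By the strong Markov property, the result is distributed as $1+Z$ on $[0,N]$, and $N$ is the number of vertices.

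We now use the following theorem (Luczak and Winkler, 2004, as stated in Lyons, Peled, and Schramm, 2008, Theorem 2.1): Poisson Galton–Watson trees conditioned to have $m$ and $m+1$ vertices can be coupled so that the first is isomorphic to a subtree of the second, with the same root. Given the two trees, mark the larger one and let the smaller one inherit its marks. The extra vertex is a leaf. Deleting it removes from the path one *tooth*, that is, a jump and the unit descent that follows it. Hence $\varepsilon_m\preceq\varepsilon_{m+1}$.

c) Let $\eta_a$ be $Z$ on $[0,a]$, conditioned to return to 0 for the first time at $a$. This path is negative until a jump takes it across 0, and then positive until time $a$.

It can be built from $\varepsilon_a$ and an independent uniform variable $U$. Cut $\varepsilon_a$ at its first passage at level $U$. Reverse the second piece in time and change its sign, which gives a path from 0 to $-U$. Jump by 1, and append the first piece lowered by $U$.

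Up to null sets this construction is a bijection. If the second piece has $i$ jumps, their times $u$ become $a-u$, the crossing jump occurs at $U+i$, and the jump times $u$ of the first piece become $U+i+u$. The Jacobian therefore has modulus 1. As all densities involved are constant, the construction yields $\eta_a$, and the first return time equals $a$ with probability $b_a/a$. A first passage cannot occur inside the tooth of a non-root leaf. Using b) with the same $U$, we thus obtain a coupling with $\eta_a\preceq\eta_{a+1}$.

For $m\ge1$, let $R_m$ be the first return time of $\beta_m$ to 0. Given $R_m=a$, the path $\beta_m$ consists of $\eta_a$ followed by an independent $\beta_{m-a}$, and

$$P(R_m=a)=\frac{b_ab_{m-a}}{a\,b_m},\qquad1\le a\le m.$$

The ratios $\omega_j=b_{j+1}/b_j$ are increasing, since $\omega_0=e^{-1}$ and $\omega_j=e^{-1}(1+1/j)^j$. Therefore

$$\frac{P(R_{m+1}=a)}{P(R_m=a)}=\frac{\omega_{m-a}}{\omega_m}\le1,\qquad\frac{P(R_{m+1}=a+1)}{P(R_m=a)}=\frac a{a+1}\,\frac{\omega_a}{\omega_m}\le1.$$

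Summing these inequalities shows that the quantile coupling satisfies $R_m\le R_{m+1}\le R_m+1$.

We conclude by induction on $m$, the case $m=0$ being trivial. If $R_{m+1}=R_m$, use the same first piece and couple the remainders by the induction hypothesis. Otherwise, use the same remainder and couple the first pieces as above. ■

The last step follows the method of growing compositions used by Luczak and Winkler (2004) and Fleurat (2024).

## 3 Brownian embedding

Let $W$ be a standard Brownian motion. Let $\mathbf n$ be the Itô measure of its excursions above the running minimum, with the decrease of that minimum as local time. Let $\mathbf e$ be the normalised Brownian excursion. For $\gamma>0$ write $s=\sqrt{2\gamma}$. We need the following standard facts (Revuz and Yor, 1999, Chapter XII).

- The duration $\zeta$ satisfies $\mathbf n(\zeta\in dt)=(2\pi t^3)^{-1/2}dt$, so that $\mathbf n(1-e^{-\gamma\zeta})=s$. Given $\zeta=t$, the excursion is distributed as $\sqrt t\,\mathbf e(\cdot/t)$.
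- The excursions that reach level 1 have mass 1. The time they take to reach it has Laplace transform $s/\sinh s$. Afterwards they continue as an independent Brownian motion killed at 0.

It follows that

$$\mathbf n(e^{-\gamma\zeta};\max\ge1)=s\coth s-s,\qquad\mathbf n(1-e^{-\gamma\zeta};\max<1)=s\coth s-1.\tag{6}$$

By Vervaat (1979), $B-\min B$, read cyclically from the time of its minimum, is distributed as $\mathbf e$. Thus $T(cB)$ and $T(c\,\mathbf e)$ have the same law.

With $a_j=\pi^2j^2/2$, define

$$q(\gamma)=s\coth s-1+\log\frac{\sinh s}s=\sum_{j\ge1}\Big\{\frac{2\gamma}{\gamma+a_j}+\log\Big(1+\frac\gamma{a_j}\Big)\Big\}.\tag{7}$$

The series shows that $q$ is the Laplace exponent of a subordinator $(S_u)$ with $\mathrm ES_u=u$ and $\mathrm{Var}\,S_u=2u/9$. For $u>0$ the characteristic function of $S_u$ is integrable, so $S_u$ has a bounded continuous density $\rho_u$. Put

$$w_m(t)=\sqrt{2\pi t^3}\;\frac{b_m}m\,\rho_m(t),\qquad m\ge1.$$

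Finally, let $N_t$ be the largest number of non-overlapping intervals over each of which $\sqrt t\,\mathbf e$ has increment at least 1.

**Lemma 2.** *a) For almost every $t>0$ we have $P(N_t=m)=w_m(t)$ for $m\ge1$, and there is a random path $\varepsilon\preceq\sqrt t\,\mathbf e$ which, given $N_t=m$, is distributed as $\varepsilon_m$. Moreover, every pattern of $\sqrt t\,\mathbf e$ is the sum of a cyclically permuted pattern of $\varepsilon$ and a vector with entries in $[0,1]$.*

*b) For every $t>0$ there are a random integer $N_t^0$ and a random path $\beta\preceq\sqrt tB$ which, given $N^0_t=m$, is distributed as $\beta_m$. For a fixed probability density $r$ on $]0,\infty[$,*

$$P(N_t^0=m)=\sqrt{2\pi t}\;b_m\,(\rho_m*r)(t)\ge\tfrac12w_m(t),\qquad m\ge1.$$

**Proof:** Set $\tau_0=0$ and

$$\tau_j=\inf\Big\{t>\tau_{j-1}:W(t)-\min_{[\tau_{j-1},t]}W=1\Big\}.$$

For $\tau_{j-1}\le t<\tau_j$, let $I(t)=\min_{[\tau_{j-1},t]}W$. The process $I$ decreases continuously, apart from a unit upward jump at each $\tau_j$, and

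$$0\le W-I\le1.\tag{8}$$

Let $\ell(t)$ be the total decrease of $I$ up to time $t$, and let $\sigma(u)=\inf\{t:\ell(t)>u\}$.

By Itô's theorem and the strong Markov property at the times $\tau_j$, the excursions of $W-I$, indexed by $\ell$, form a Poisson point process. Its intensity is $\mathbf n$, with excursions stopped on reaching 1. Those that reach 1 are counted by a unit Poisson process $\Pi$, and

$$W(\sigma(u))=I(\sigma(u))=\Pi(u)-u=Z(u).$$

The process $I$ runs through the values and left limits of $Z$ in order. The durations of the stopped excursions, and the point process of the remaining excursions, are independent of each other and of $\Pi$. By (6),

$$\mathrm E\big(e^{-\gamma\sigma(u)}\mid Z\big)=\Big(\frac s{\sinh s}\Big)^{\Pi(u)}e^{-u(s\coth s-1)}.\tag{9}$$

The right-hand side depends on $Z$ only through $\Pi(u)$.

a) Under $\mathbf n(\cdot\,;\max\ge1)$, an excursion consists of a rise to level 1, followed by an independent $1+W$ killed at 0. The killing time is almost surely $\sigma(N)$, and $\Pi(N)=N-1$. Let $\varepsilon$ be $1+Z$ on $[0,N]$. For excursions that stay below 1, put $N=0$ and $\varepsilon=0$.

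The initial rise and the times $\tau_1,\dots,\tau_{N-1}$ select unit increments greedily from the left. So $N$ is the largest possible number of them. The assertions on patterns follow from $Z=W\circ\sigma$ and (8), with the initial rise matched to the terminal value 0 of $\varepsilon$.

Apply (9) on $\{N=m\}$ and include the initial rise. Given $\varepsilon$, the duration $\zeta$ then has Laplace transform $e^{-mq(\gamma)}$. Therefore

$$\mathbf n(N=m,\ \varepsilon\in\cdot\,,\ \zeta\in dt)=\frac{b_m}m\,P(\varepsilon_m\in\cdot)\,\rho_m(t)\,dt.$$

Conditioning on $\zeta=t$ proves a).

b) Apply the same construction to a Brownian bridge of duration $t$. Let $N_t^0$ be the largest $m\ge0$ with $\sigma(m)<t$ and $Z(m)=0$, and let $\beta$ be $Z$ on $[0,N_t^0]$.

On $\{\sigma(m)<t,\,Z(m)=0\}$, the bridge up to the stopping time $\sigma(m)$ has density $\sqrt{t/(t-\sigma(m))}$ with respect to Wiener measure. The rest is a bridge of duration $t-\sigma(m)$, on which the construction starts afresh. Put $r(y)=P(N_y^0=0)/\sqrt{2\pi y}$. Then (9) gives, for $m\ge1$,

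$$P(N_t^0=m,\ \beta\in\cdot)=\sqrt{2\pi t}\;b_m\,(\rho_m*r)(t)\,P(\beta_m\in\cdot).$$

Sum the probabilities $P(N_t^0=m)$ over $m\ge0$, divide by $\sqrt{2\pi t}$ and take Laplace transforms. This yields $\hat r(\gamma)\sum_{m\ge0}b_me^{-mq}=1/s$. By Lemma 1c), the renewal equation, the proof of a) and (6),

$$\Big(\sum_{m\ge0}b_me^{-mq}\Big)^{-1}=1-\sum_{m\ge1}\frac{b_m}me^{-mq}=1-s\coth s+s.$$

Hence $\hat r=1-L$, where $L=\coth s-1/s$. In particular $\int r=1$.

Differentiating (7) gives $q'(\gamma)=1-L^2=2\hat r-\hat r^2$. Since $t\rho_m(t)/m$ has Laplace transform $q'e^{-mq}$, we conclude that

$$\frac tm\rho_m(t)=2(\rho_m*r)(t)-(\rho_m*r*r)(t)\le2(\rho_m*r)(t).\qquad■$$

We next estimate the probability that the embedded sample is large enough. Put

$$\Sigma_n(t)=\sum_{m\ge n}w_m(t).$$

This function is continuous, because $\|\rho_m\|_\infty\le\|\rho_1\|_\infty$ and $\sum b_m/m=1$.

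Let $T_n^*$ be the partition statistic given by $\varphi_{2n+1}(y)=\min(y_2,y_4,\dots,y_{2n})^+$, all other $\varphi_k$ being zero. It is the supremum of the $\delta\ge0$ for which $n$ disjoint arcs each have mass at least $\delta$. For $\mathbf e$, an arc that contains the origin can be shortened to start there without reducing its increment. So $N_t\ge n$ if and only if $T_n^*(\mathbf e)\ge t^{-1/2}$, and

$$\Sigma_n(t)=P(N_t\ge n)=P\big(T_n^*(B)\ge t^{-1/2}\big).\tag{10}$$

Lemma 2 gives this for almost every $t$. It extends to all $t>0$, since the left side is continuous and the right side is monotone.

**Lemma 3.** *Let $\kappa_n=e^{1/(12n)}\big(1-\sqrt{2/(9n)}\big)^{-3/2}$.*

*a) For $t\ge n$ we have $\kappa_n\Sigma_n(t)\ge P(S_n\le t)\ge1/2$.*

*b) For each fixed $y\in\mathbb R$, $\Sigma_n(n+y)\to1/2$ as $n\to\infty$.*

**Proof:** We first show that $P(S_u\le u)\ge1/2$. The Lévy process $u-S_u$ has no positive jumps, and its Laplace exponent is $\psi(\gamma)=\gamma-q(\gamma)$. The inverse $\Phi$ of $\psi$ is a Bernstein function, and Kendall's identity gives

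$$\int_0^\infty e^{-zu}P(S_u\le u)\,du=\int_0^\infty\Phi'(z)e^{-x\Phi(z)}dx=\frac{\Phi'(z)}{\Phi(z)}$$

(see Bertoin, 1996, §VII.1). By (7),

$$\frac{\psi(\gamma)}{\gamma^2}=\sum_{j\ge1}\Big\{\frac2{a_j(\gamma+a_j)}+\int_{a_j}^\infty\frac{da}{a^2(\gamma+a)}\Big\}.$$

This is a Stieltjes function, so its reciprocal is a Bernstein function (Schilling, Song, and Vondraček, 2012, Theorem 7.3). By composition, $\Phi(z)^2/z$ is also a Bernstein function. Its logarithmic derivative $2\Phi'/\Phi-1/z$ is therefore completely monotone. That derivative is the Laplace transform of the continuous function $2P(S_u\le u)-1$, which must then be nonnegative.

Now let $\bar G(y)=P(S_1>y)$, a probability density on $]0,\infty[$. Let $M$ be the largest integer $m$ with $S_m\le t$. Since $P(M=m,\,S_m\in du)=\rho_m(u)\bar G(t-u)\,du$ for $u\le t$,

$$\int_0^t\bar G(t-u)\Sigma_n(u)\,du=\mathrm E\Big(\sqrt{2\pi M}\,b_M\,(S_M/M)^{3/2};\ M\ge n\Big).\tag{11}$$

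The left side is at most $\Sigma_n(t)$, by monotonicity. Stirling's formula gives $e^{-1/(12m)}\le\sqrt{2\pi m}\,b_m\le1$. The event $\{M=m\}$ is symmetric in the first $m$ unit increments of $S$, so

$$\mathrm E(S_M/M;\,M\ge n)=\mathrm E(S_n/n;\,S_n\le t).$$

By Jensen's inequality,

$$\Sigma_n(t)\ge e^{-1/(12n)}\,P(S_n\le t)\,\big\{\mathrm E(S_n/n\mid S_n\le t)\big\}^{3/2}.\tag{12}$$

For $t\ge n$ the conditional mean is at least

$$1-\frac{\mathrm E(n-S_n)^+}{nP(S_n\le n)}\ge1-\frac{\mathrm E|S_n-n|}n\ge1-\sqrt{\frac2{9n}},$$

which proves a).

For b), the lower limit follows from (12) and the central limit theorem. For the upper limit, use (11) with $t=n+y+a$, $a>0$, to get

$$\Sigma_n(n+y)\int_0^a\bar G\le(t/n)^{3/2}P(S_n\le t).$$

Let $n\to\infty$ and then $a\to\infty$. ■

## 4 Gaussian domination

Define

$$c_n=1\big/P\big(\text{there are $n$ disjoint arcs $A$ with }B(A)\ge n^{-1/2}\big).$$

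By (10), $c_n=1/\Sigma_n(n)$.

**Theorem 1.** *a) For every partition statistic $T$, every law $\mu$, every $n\ge1$ and every $\lambda$,*

$$P\big(T(\alpha_n)>\lambda\big)\le c_n\,P\big(T(B)>\lambda\big).\tag{13}$$

*b) For each $n$ and each non-atomic $\mu$, no constant smaller than $c_n$ makes (13) true for all $T$ and $\lambda$. Moreover, $c_n\le\min(4,2\kappa_n)$ and $c_n\to2$.*

*c) In the setting of a), for every $\delta>0$,*

$$P\Big(T\big(\alpha_n/\sqrt{1+\delta}\big)>\lambda\Big)\le\kappa_n\Big(1+\frac2{9n\delta^2}\Big)P\big(T(B)>\lambda\big).$$

**Proof:** By Vervaat's theorem, Lemma 2a) and Lemma 1a), b), for almost every $t$ we have

$$P(T(B)>\lambda)\ge\sum_{m\ge n}w_m(t)\,P\big(T(\varepsilon_m/\sqrt t)>\lambda\big)\ge\Sigma_n(t)\,P\big(T(\beta_n/\sqrt t)>\lambda\big).$$

The map $t\mapsto T(\beta_n/\sqrt t)$ is lower semicontinuous and $\Sigma_n$ is continuous. By Fatou's lemma, the inequality between the outer terms holds for every $t>0$. Taking $t=n$ and using (5) gives a). Taking $t=n(1+\delta)$ gives c), by Lemma 3a) and Cantelli's inequality

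$$1/P(S_n\le t)\le1+2/(9n\delta^2).$$

If $\mu$ is non-atomic, small arcs around the observations show that $T_n^*(\alpha_n)\ge n^{-1/2}$ almost surely. On the other hand, (10) and the continuity of $\Sigma_n$ give $P(T_n^*(B)>\lambda)\to1/c_n$ as $\lambda\uparrow n^{-1/2}$. Hence $c_n$ is optimal.

Lemma 3 gives $c_n\le2\kappa_n$ and $c_n\to2$. For $n\ge2$ we have $\kappa_n\le\kappa_2=e^{1/24}(3/2)^{3/2}<2$. Finally, $c_1=1/Q(1)\le e^2/6$. ■

Part c) shows that the factor tends to 1 when $\alpha_n$ is shrunk by a proportion of larger order than $n^{-1/2}$. In the other direction, lower semicontinuity and the multivariate central limit theorem give $\liminf_nP(T(\alpha_n)>\lambda)\ge P(T(B)>\lambda)$ for non-atomic $\mu$. The best distribution-free tail bound valid for all $n$ is thus determined within a factor 4, for every partition statistic and every threshold:

$$P(T(B)>\lambda)\le\sup_{n,\mu}P(T(\alpha_n)>\lambda)\le4P(T(B)>\lambda).$$

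The next result covers observations on $\mathbb R$, which an increasing map carries onto $]0,2\pi[$.

**Theorem 2.** *Let $c_n^0$ be the smallest constant such that*

$$P\big(T^0(\alpha_n)>\lambda\big)\le c_n^0\,P\big(T^0(B)>\lambda\big)$$

*for all $T^0$, $\mu$ and $\lambda$. Then $c_n\le c_n^0\le2c_n\le8$, and $c_n^0\to2$.*

**Proof:** Lemma 2b) with $t=n$, Lemma 1c) and (5) give

$$P(T^0(B)>\lambda)\ge P(N_n^0\ge n)\,P(T^0(\alpha_n)>\lambda),$$

and $P(N_n^0\ge n)\ge\Sigma_n(n)/2$. So $c_n^0\le2c_n$.

For non-atomic $\mu$, the linear version of $T_n^*$ is still at least $n^{-1/2}$ at $\alpha_n$. At $B$ it is at most $T_n^*(B)$. So $c_n^0\ge c_n$.

Finally, $\sqrt n\ge(n-y)^{3/2}/m$ for $m\ge n$ and $0\le y\le n$. Therefore

$$P(N_n^0\ge n)\ge\int_0^nr(y)\,\Sigma_n(n-y)\,dy.$$

The integral tends to $1/2$ by Lemma 3b) and dominated convergence. ■

## 5 Rate of convergence

Call $\mathcal G$ an *invariant class* if it consists of right-continuous functions of bounded variation on the circle and is closed under composition with orientation-preserving homeomorphisms of the circle. Put $\|\alpha\|_{\mathcal G}=\sup_{g\in\mathcal G}|\int g\,d\alpha|$, where $\int g\,dB$ is defined by integration by parts.

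For $\alpha=\alpha_n$ and $\alpha=B$, this is the partition statistic with

$$\varphi_k(y)=\sup\Big\{\Big|\sum_jg(\xi_j)y_j\Big|:\ g\in\mathcal G,\ \xi_1<\dots<\xi_k<\xi_1+2\pi\Big\}.$$

To see this, note that both integrals are continuous under pointwise convergence with uniformly bounded variation, by dominated convergence and Helly's theorem respectively. Each $g$ is such a limit of step functions $\sum_jg(\theta_{j-1})\mathbb 1_{A_j}$. Conversely, take a partition into nonempty arcs, and homeomorphisms $\phi_i$ that send $\theta_{j-1}$ to $\xi_j$ and $\theta_j-1/i$ to $\xi_j+1/i$. Then $g\circ\phi_i\to\sum_jg(\xi_j)\mathbb 1_{A_j}$ in the same sense.

Theorem 1 therefore applies to every invariant class, with no entropy condition. When the variations are uniformly bounded, the Komlós–Major–Tusnády approximation gives the rate $n^{-1/2}\log n$ for the law of $\|\alpha_n\|_{\mathcal G}$. The logarithm cannot be removed from their coupling, but it can be removed here.

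**Theorem 3.** *Let $\mathcal G$ be an invariant class such that the supremum $v$ of the variations of its members satisfies $0<v<\infty$. There is a constant $C_{\mathcal G}$ such that, for every non-atomic $\mu$ and every $n$,*

$$\sup_\lambda\Big|P\big(\|\alpha_n\|_{\mathcal G}>\lambda\big)-P\big(\|B\|_{\mathcal G}>\lambda\big)\Big|\le\frac{C_{\mathcal G}}{\sqrt n}.$$

**Proof:** Write $T=\|\cdot\|_{\mathcal G}$. The letter $C$ denotes constants that depend only on $\mathcal G$. Summation by parts shows that $T$ is a seminorm with

$$v_0\,\mathrm{osc}(x)\le T(x)\le\tfrac v2\,\mathrm{osc}(x),\qquad v_0=\sup_{g\in\mathcal G}\mathrm{osc}(g)>0.\tag{14}$$

*Regularity of the limit.* Let $H(\lambda)=P(T(B)>\lambda)$ and $J=1-H$. Gaussian measures are log-concave (Borell, 1974), so $J$ is log-concave on $]0,\infty[$. Hence, almost everywhere,

$$\lambda J'(\lambda)\le2J(\lambda)\log\big(1/J(\lambda/2)\big).$$

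By (14) and Kolmogorov's formula for the law of $\sup|B|$, the quantity $-\lambda^2\log J(\lambda)$ stays between two positive constants on $]0,1]$. Thus $(1+\lambda)J'(\lambda)$ is bounded. In particular $H$ is Lipschitz and, with $H(\infty)=0$,

$$|H(x/\sqrt m)-H(x/\sqrt t)|\le C|m-t|/t,\qquad x,t>0,\ m\ge0.\tag{15}$$

*Concentration of the sample size.* We claim that

$$\mathrm E(N_t-t)^2\le Ct,\qquad t\ge1.\tag{16}$$

By (10), $N_t$ is distributed as the largest number of disjoint arcs with increment at least 1 for a bridge of duration $t$. This number differs by at most 2 from the sum of the corresponding numbers for the two halves of the bridge. On each half, the increments have density at most $\sqrt2$ with respect to Wiener measure. Under that measure the number is $\max\{j:\tau_j\le t/2\}$, a renewal count whose waiting times have mean 1 and finite variance. This proves (16).

*Removal of the randomisation.* Fix $x>0$ and put

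$$\Psi_m=P(T(\beta_m)>x),\qquad\Delta_m=\Psi_m-H(x/\sqrt m).$$

By Lemma 1, $\Psi_m$ is nondecreasing in $m$. Lemma 2a) and summation by parts give $T(\varepsilon)\le T(\sqrt t\,\mathbf e)\le T(\varepsilon)+v/2$. Hence

$$H\big((x+v/2)/\sqrt t\big)\le\mathrm E\Psi_{N_t}\le H(x/\sqrt t),$$

first for almost every $t$ and then, by continuity, for all $t$. Together with (15) and (16), this yields

$$|\mathrm E\Delta_{N_t}|\le C/\sqrt t,\qquad t\ge1.\tag{17}$$

We finish with an argument modelled on Esseen's smoothing inequality. The number $D=\sup_m\sqrt m\,|\Delta_m|$ is finite, because for fixed $x$ both $J(x/\sqrt m)$ and $1-\Psi_m\le P(v_0|\beta_m(m/2)|\le x)$ are $O(m^{-1/2})$. By (16), choose $a\ge1$ such that $P(|N_t-t|>a\sqrt t)\le1/10$ for all $t\ge1$. Choose $n\ge1$ with $\sqrt n|\Delta_n|\ge D/2$. If $n<16a^2$, then $D\le8a$.

Otherwise take $t=n\pm2a\sqrt n$, with the sign of $\Delta_n$, so that $n/2\le t\le3n/2$. On the event $|N_t-t|\le a\sqrt t$, the integer $N_t$ lies between $n$ and $n\pm4a\sqrt n$. There, the monotonicity of $\Psi$ and (15) give $\pm\Delta_{N_t}\ge(D/2-C)/\sqrt n$. Outside that event we have $|\Delta_{N_t}|\le2D/\sqrt n$ unless $N_t<n/4$, which has probability at most $C/n$. So (17) implies

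$$C\ge\tfrac9{10}\cdot\tfrac D2-\tfrac1{10}\cdot2D=\tfrac D4.$$

The bound on $D$ does not depend on $x$, and the theorem follows from the equality in (5). ■

The order $n^{-1/2}$ cannot be improved in general. The expansion in Kuiper (1960) contains a nonzero term of this order for the class of indicators of arcs.

## 6 Density estimation

We now apply Theorem 1 to estimator (1). Let $V_K$ be the variation of $K$ on $\mathbb R$. For functions on the circle, $\|\cdot\|_p$ is the $L^p$ norm on $[0,2\pi[$, or the supremum norm if $p=\infty$. By the Hölder continuity of $B$, $v_p(B)$ is almost surely finite for $p>2$.

**Theorem 4.** *Let $2<p\le\infty$, $\lambda>0$ and $n\ge1$. For every $\mu$, with probability at least $1-c_nP(v_p(B)>\lambda)$, the inequality*

$$\big\|\hat f_n(\cdot;K,h)-\mathrm E\hat f_n(\cdot;K,h)\big\|_p\le|d_h(K)|\Big(\int_{\mathbb R}|K|\Big)^{1/p}\Big(\frac{V_K}{2h}\Big)^{1-1/p}\frac\lambda{\sqrt n}$$

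*holds simultaneously for all integrable $K$ of bounded variation and all $h>0$ for which $d_h(K)$ is defined. For $p=\infty$, the probability is at least $1-c_nQ(\lambda)$.*

**Proof:** By Theorem 1, it suffices to prove the inequality with $v_p(\alpha_n)$ in place of $\lambda$. We first show that, for any arc $A$ of length $u$,

$$\|\alpha_n(\cdot-A)\|_p\le u^{1/p}v_p(\alpha_n).\tag{18}$$

For $p=\infty$, where $u^{1/p}$ is read as 1, this is immediate. It is also immediate for $u=0$.

Otherwise, let $x$ be the periodic extension of $\sqrt n(F_n-F)$ and let $R$ be a positive integer. Then

$$R\int_0^{2\pi}|x(\theta+u)-x(\theta)|^pd\theta\le\int_0^u\sum_{0\le j<2\pi R/u}|x(\theta+(j+1)u)-x(\theta+ju)|^pd\theta.$$

Insert into the subdivision all translates by multiples of $2\pi$ of a point where $x$, or its left limit, attains the infimum of $x$. This does not decrease the sum. It splits the sum into at most $R+2$ parts, each at most $v_p(\alpha_n)^p$. Dividing by $R$ and letting $R\to\infty$ gives (18).

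Next write

$$K_h=\int_0^\infty\big(\mathbb 1\{K_h>y\}-\mathbb 1\{K_h<-y\}\big)\,dy.$$

Let $\mathcal A_y$ be the family of components of these two level sets in $[-\pi,\pi[$. Since $K$ vanishes at infinity, truncating it to an interval does not increase its variation. The coarea formula therefore gives

$$\int_0^\infty\#\mathcal A_y\,dy\le\frac{V_K}{2h},\qquad\int_0^\infty\sum_{A\in\mathcal A_y}|A|\,dy\le\int_{\mathbb R}|K|.$$

Since $\hat f_n-\mathrm E\hat f_n=d_h(K)\,n^{-1/2}K_h*\alpha_n$, the result follows from Minkowski's inequality, (18) and Hölder's inequality. ■

Because the bound is simultaneous, the kernel and the bandwidth may both be chosen from the data. For $p=\infty$, rectangular kernels show that it fails exactly when $v_\infty(\alpha_n)>\lambda$, so $Q$ is the correct tail function.

As an illustration, take $n=214$, the size of the dragonfly sample in Tenreiro (2024). Then $c_n<2.11$, and $\lambda=1.88$ gives a simultaneous 95% band for the smoothed densities $\mathrm E\hat f_n(\cdot;K,h)$. Inequality (2) requires $\lambda=2.72$, while the limiting value is $1.75$.

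## 7 Conclusion

The finite-sample validity of the Gaussian tail, expressed by (2) for the Kolmogorov–Smirnov statistic, holds up to an absolute factor for every partition statistic on the circle and on the line. On the circle, the best factor is the reciprocal of the probability that the Brownian bridge has $n$ disjoint increments as large as the jumps of $\alpha_n$. We have shown that $c_n\le4$ and $c_n\to2$, but we have not determined whether $c_n\le2$ for all $n$. The method disregards the lengths of the arcs. It therefore does not cover weighted or scan statistics, nor does it address the bandwidth condition $nh/\log n\to\infty$ discussed by Tenreiro (2024).
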